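# The Effective Number of Covariates: Sharp Limits on Rerandomization in the Presence of Collinearity

Claude

*Autonomous unpublished manuscript*

## Abstract

Ridge rerandomization exploits collinearity to balance covariates better than the Mahalanobis distance does at the same acceptance probability. We determine how large such a gain can be, for any acceptance rule. Let $K_e$ be the reciprocal of the mean squared entry of the covariates' correlation matrix. Under the usual Normal approximation, no rule with acceptance probability $p\le 1/2$ reduces the average variance of the standardized covariate mean differences by more than Mahalanobis rerandomization would with $K_e$ covariates. The bound is attained for every integer $K_e$, and it fails for every $p>1/2$. For $p\le1/2$ we also find the exact best and worst cases at a given dimension and $K_e$. The worst case is equicorrelation. A third spectral moment gives a closed-form guarantee for $p\le\Phi(-1)\approx0.159$, and this endpoint is also sharp. For standardized covariates, ridge rerandomization approaches the optimum monotonically as its parameter grows. Without Normality, the lower bound holds for equal group sizes up to an error that depends on the covariates only through their average kurtosis.

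## 1 Introduction

A randomized experiment can produce treatment groups with noticeably different covariate means. Rerandomization prevents this by discarding assignments until one passes a balance test. Morgan and Rubin (2012) analyzed the test based on the Mahalanobis distance. With $K$ covariates and acceptance probability $p$, it multiplies the variance of each covariate mean difference by a factor $v(K,p)$. This factor ignores the correlations among the covariates, and for fixed $p$ it tends to one as $K$ grows (see also Wang and Li, 2022).

Branson and Shao (2021) proposed ridge rerandomization to take advantage of those correlations. They compare schemes by the variance reduction averaged over covariates, and their simulations show substantial gains for equicorrelated covariates. Their explanation is heuristic: if only a few eigenvalues are non-negligible, the method should behave like Mahalanobis rerandomization with fewer degrees of freedom. They do not define this effective number for a general spectrum, and they leave open whether a beneficial ridge parameter always exists.

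Later work has addressed which criterion to use. Zhang, Yin and Rubin (2024) balance the leading principal components. Liu et al. (2023) identify the optimal rule for any quadratic loss. Lu et al. (2023) and Schindl and Branson (2024) evaluate and compare quadratic criteria as $p\to0$ with $K$ fixed. These results do not say how much a given amount of collinearity is worth at the acceptance probabilities and dimensions used in practice.

We answer this question under the Normal approximation used by Branson and Shao. For $p\le 1/2$, their heuristic becomes a lower bound for all acceptance rules, with the effective number of covariates equal to the reciprocal of the mean squared correlation. Among correlation matrices with the same dimension and effective number, we identify those that permit the largest and the smallest gain. The smallest occurs at the population correlation matrix of their simulations. We also show that, for standardized covariates with a nonsingular correlation matrix other than the identity, every increase in the ridge parameter strictly improves the average variance.

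Section 2 sets out notation, and Section 3 reviews ridge rerandomization. Section 4 states the results and relates them to earlier inequalities. Section 5 gives numerical values, and Section 6 concludes. The proofs are in the Appendix.

## 2 Notation

Consider a completely randomized experiment with $N$ units, two groups of equal size, and $K$ fixed, nonconstant covariates. Let $D=\bar{\mathbf x}_T-\bar{\mathbf x}_C$ be the vector of covariate mean differences. We standardize the covariates so that each $D_k$ has variance one. Then $\operatorname{Cov}(D)$ is the sample correlation matrix $R$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_K\ge0$. We allow $R$ to be singular. **Except in Proposition 4.2, we assume $D\sim\mathcal N(0,R)$.**

Define the root mean squared correlation and the *effective number of covariates* by

$$
\bar\rho=\Big(\frac1{K^2}\sum_{j,k=1}^K R_{jk}^2\Big)^{1/2},\qquad K_e=\frac1{\bar\rho^{\,2}}=\frac{(\operatorname{tr}R)^2}{\operatorname{tr}(R^2)}\in[1,K].
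$$

The sum includes the diagonal.

We write $Z,Z_1,Z_2,\dots$ for standard Normal variables, $\Phi$ and $\phi$ for their distribution function and density, and $z_p=\Phi^{-1}(p)$. We write $\Gamma_\alpha$ for a gamma variable with shape $\alpha$ and scale one, and $\mathcal E$ for a standard exponential. Such variables are independent whenever they appear together. For weights $w$, let $Q_w=\sum_kw_kZ_k^2$. For a continuous variable $X$ with $p$-quantile $q_X(p)$, let

$$
\mathcal V_p(X)=\mathbb E[X\mid X\le q_X(p)].
$$

We also write $\Pi_X(x)=\mathbb E(x-X)_+$.

## 3 Review of Ridge Rerandomization

An *acceptance rule* is an event $\mathcal A$, which may involve auxiliary randomness. Its probability $p\in(0,1)$ determines the expected number of draws, $1/p$. We measure its performance by

$$
\bar v(\mathcal A)=\frac1K\sum_{k=1}^K\mathbb E[D_k^2\mid\mathcal A].
$$

If the rule treats the two groups symmetrically, then $1-\bar v(\mathcal A)$ is the average variance reduction used by Branson and Shao (2021, Section 4.2.3).

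For real $\nu>0$, put

$$
v(\nu,p)=\mathcal V_p(\chi^2_\nu/\nu)=p^{-1}\,\mathbb P\{\chi^2_{\nu+2}\le q_{\chi^2_\nu}(p)\}.
$$

When $R$ is nonsingular, Mahalanobis rerandomization has $\bar v=v(K,p)$. Ridge rerandomization accepts when

$$
M_\lambda=D^\top(R+\lambda I_K)^{-1}D\le a_\lambda,
$$

where $a_\lambda$ is chosen to give acceptance probability $p$. We denote its value of $\bar v$ by $\bar v_\lambda$.

For any integrable $X$, any event $\mathcal A$ of probability $p$, and any real $x$,

$$
\mathbb E[X\mathbf 1_{\mathcal A}]\ge px-\Pi_X(x). \tag{1}
$$

For continuous $X$, equality holds when $x=q_X(p)$ and $\mathcal A=\{X\le x\}$. Hence

$$
p\,\mathcal V_p(X)=\max_x\{px-\Pi_X(x)\}. \tag{2}
$$

Taking $X=\|D\|^2/K$ shows that the best possible performance is

$$
v^*(R,p):=\min_{\mathbb P(\mathcal A)=p}\bar v(\mathcal A)=\mathcal V_p(Q_w),\qquad w_k=\lambda_k/K,
$$

and that thresholding the Euclidean distance attains it. This optimality is a case of Liu et al. (2023, Theorem 3). Our subject is the size of $v^*(R,p)$.

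## 4 Limits on the Gain from Collinearity

### 4.1 The Best and Worst Correlation Structures

For $1\le\nu\le K$, let $\mathcal W_{K,\nu}$ be the set of vectors $w_1\ge\dots\ge w_K\ge0$ with $\sum w_k=1$ and $\sum w_k^2=1/\nu$. By the Schur–Horn theorem (Marshall, Olkin and Arnold, 2011), these are exactly the normalized spectra of the $K\times K$ correlation matrices with $K_e=\nu$. Two of them are extremal.

* The *clustered* spectrum $w^{\rm cl}=(a,\dots,a,b,0,\dots,0)$ has $\lceil\nu\rceil$ positive entries, with $b\le a$. The two constraints determine it. If $\nu$ is an integer dividing $K$, it arises from $\nu$ uncorrelated covariates, each repeated $K/\nu$ times.
* The *equicorrelated* spectrum $w^{\rm eq}$ has $w_2=\dots=w_K$. It arises when all pairwise correlations equal the number $\rho\ge0$ that satisfies $1+(K-1)\rho^2=K/\nu$.

**Lemma 4.1 (Extremal weights).** *Let $G_1,\dots,G_K$ be i.i.d. gamma variables with mean one, and let $0<x\le1$. On $\mathcal W_{K,\nu}$, the function $w\mapsto\mathbb E(x-\sum_kw_kG_k)_+$ has the unique maximizer $w^{\rm cl}$ and the unique minimizer $w^{\rm eq}$.*

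The proof is in Section 7.2. Together with (2), the lemma yields our main result.

**Theorem 4.1 (Effective number of covariates).** *Let $p\le1/2$, and take $w^{\rm cl},w^{\rm eq}\in\mathcal W_{K,K_e}$. Then*

$$
v(K_e,p)\;\le\;\mathcal V_p(Q_{w^{\rm cl}})\;\le\;v^*(R,p)\;\le\;\mathcal V_p(Q_{w^{\rm eq}}). \tag{3}
$$

*In particular, every rule with acceptance probability $p$ has $\bar v(\mathcal A)\ge v(K_e,p)$.*

*The second and third inequalities are equalities exactly when the normalized spectrum of $R$ is $w^{\rm cl}$ and $w^{\rm eq}$, respectively. Moreover, $v^*(R,p)=v(K_e,p)$ exactly when the nonzero eigenvalues of $R$ are equal.*

The proof is in Section 7.3. The lower bound needs only the sum of squared correlations and a chi-squared table. It applies equally to ridge, principal-component, tiered and caliper criteria. Optimizing over the dimension gives a simple summary.

**Corollary 4.1 (The gain is proportional to $\bar\rho$).** *For $p\le1/2$,*

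$$
\{1-v(1,p)\}\,\bar\rho\;\le\;1-v^*(R,p)\;\le\;\frac{\sqrt2\,\phi(z_p)}{p}\,\bar\rho .
$$

*Neither constant can be improved uniformly in $K$ and $R$.*

At $p=0.1$, the best achievable average variance reduction is therefore between $0.99\bar\rho$ and $2.49\bar\rho$.

The theorem also limits the precision of the mean-difference estimator $\hat\tau$. As in Branson and Shao (2021, Theorem 4.3), suppose that $\hat\tau=\tau+\beta^\top D+e$, with $e$ independent of $D$. Under a symmetric rule based on $D$, the variance of $\hat\tau$ is $\mathbb E[(\beta^\top D)^2\mid\mathcal A]+\operatorname{Var}(e)$.

**Corollary 4.2 (Treatment effect estimation).** *Let $\beta$ be independent of $(D,\mathcal A)$, with $\mathbb E\beta\beta^\top=\Omega$ and $\operatorname{tr}(\Omega R)>0$. If $\mathbb P(\mathcal A)=p\le1/2$, then*

$$
\frac{\mathbb E[(\beta^\top D)^2\mid\mathcal A]}{\mathbb E[(\beta^\top D)^2]}\ge v\!\left(\frac{\{\operatorname{tr}(\Omega R)\}^2}{\operatorname{tr}\{(\Omega R)^2\}},\,p\right).
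$$

This follows from (1) and Theorem 4.1, because $D^\top\Omega D$ is a weighted chi-squared sum whose weights are the eigenvalues of $\Omega R$.

### 4.2 A Guarantee from the Third Moment

One more trace gives a closed-form guarantee that adapts to the spectrum. Define

$$
K_s=\frac{\{\operatorname{tr}(R^2)\}^3}{\{\operatorname{tr}(R^3)\}^2}\in[1,K_e].
$$

**Theorem 4.2 (Two-sided bound).** *For $p\le\Phi(-1)$,*

$$
\sqrt{K_s/K_e}\,\{1-v(K_s,p)\}\;\le\;1-v^*(R,p)\;\le\;1-v(K_e,p). \tag{4}
$$

The proof is in Section 7.4. The two bounds coincide when the nonzero eigenvalues are equal. Their ratio tends to one as $K_s\to\infty$ with $p$ fixed, because the central limit theorem gives

$$
\sqrt\nu\,\{1-v(\nu,p)\}\longrightarrow\sqrt2\,\phi(z_p)/p\qquad(\nu\to\infty). \tag{5}
$$

The restrictions on $p$ in these bounds are necessary, as we show in Section 7.5.

**Proposition 4.1 (Sharpness of the thresholds).** *For every $p>1/2$, some nonsingular $R$ has $v^*(R,p)<v(K_e,p)$. For every $p\in(\Phi(-1),\Phi(1))$, some nonsingular $R$ violates the first inequality in (4).*

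### 4.3 Choosing $\lambda$

The next theorem describes how ridge rerandomization approaches the optimum.

**Theorem 4.3 (Monotonicity in the ridge parameter).** *Let $p\in(0,1)$, and suppose that the nonzero eigenvalues of $R$ are not all equal. Then $\bar v_\lambda$ is strictly decreasing on $(0,\infty)$. Its limits at zero and infinity are $v(\operatorname{rank}R,p)$ and $v^*(R,p)$.*

The proof is in Section 7.6. If the nonzero eigenvalues are equal, all values of $\lambda$ give the same optimal rule.

Thus, when $R\ne I_K$ is nonsingular, every $\lambda>0$ improves on the Mahalanobis distance in the sense of Branson and Shao. The optimality of the Euclidean rule would give this only for large $\lambda$. Standardization matters here. For uncorrelated covariates on different scales, the Mahalanobis rule is already optimal for the average percentage reduction, so no ridge term can help.

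### 4.4 The Lower Bound without Normality

The Normal approximation to $D$ is doubtful when $K$ is comparable to $N$. The lower bound, however, depends only on the scalar $\|D\|^2$. Let $\kappa$ be the average over covariates of the sample kurtosis, that is, the fourth central moment divided by the square of the second.

**Proposition 4.2 (Finite samples).** *There is an absolute constant $C$ such that, under complete randomization with equal groups and for any $K$, every rule with acceptance probability $p\le1/2$ satisfies*

$$
\bar v(\mathcal A)\ge v(K_e,p)-Cp^{-1}(\kappa/N)^{1/4}.
$$

The rule may depend on the whole assignment vector, and $K$ may exceed $N$. The proof, in Section 7.7, uses standard coupling and replacement arguments.

### 4.5 Connections to Other Bounds

For fixed nonsingular $R$, the expansion of Lu et al. (2023) gives $v^*(R,p)\sim c_K(\det R)^{1/K}p^{2/K}$ as $p\to0$. It is informative when $p^{2/K}$ is small, whereas $p^{2/K}\approx0.91$ for $K=50$ and $p=0.1$. At fixed $p$, classical majorization (Marshall, Olkin and Arnold, 2011) gives

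$$
v(\lfloor K/\lambda_1\rfloor,p)\le v^*(R,p)\le v(K,p).
$$

Theorem 4.1 improves both sides. The quantity $K/\lambda_1$ never exceeds $K_e$ and can be close to $\sqrt{K_e}$.

The numbers $K_e$ and $K_s$ are the degrees of freedom in the approximations of Satterthwaite (1946) and Pearson (1959). Bailly et al. (2026) bound the size of the error in the first approximation. Theorem 4.2 determines the sign of both errors for the lower truncated mean.

Our proofs build on the comparisons of gamma sums by Bock et al. (1987), Székely and Bakirov (2003), Roosta-Khorasani and Székely (2015), and Hallman (2024). From this literature we take the idea that perturbing weights adds exponential variables, so that a comparison reduces to locating a mode or an inflection point. Those comparisons fix one power sum of the weights, while ours fix two or three.

Three other ingredients have antecedents. Moving three weights with two power sums fixed is the equal variable method (Cîrtoaje, 2007). For a single gamma variable, Lemma 7.2 below is a known signed-root bound (Harremoës, 2016). The factorization in Section 7.6 follows Kwaśnicki (2020).

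## 5 Numerical Illustration

The table evaluates our formulas at $p=0.1$, the value used in the simulations of Branson and Shao. Its entries are rounded average variance reductions, valid in every dimension.

| $K_e$ | 1 | 2 | 4 | 10 | 50 |
|---|---|---|---|---|---|
| No rule exceeds (Theorem 4.1) | 99.5% | 94.8% | 83.1% | 62.3% | 32.0% |
| The best rule reaches (Corollary 4.1) | 99.5% | 70.3% | 49.7% | 31.5% | 14.1% |

For example, take $K=50$ and $K_e=10$. Mahalanobis rerandomization reduces the variance by about 32%. The most favorable case consists of ten clusters of five identical covariates, and it permits about 62%. Nonsingular matrices with $K_e$ near 10 come arbitrarily close to this value.

The least favorable case is equicorrelation with $\rho=2/7$. There $K_s\approx1.357$, and Theorem 4.2 guarantees a reduction above 36%. By Theorems 4.1 and 4.3, ridge rerandomization with large $\lambda$ therefore exceeds 36% for every correlation matrix with these values of $K$ and $K_e$.

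## 6 Discussion and Conclusion

Under the Normal approximation and for $p\le1/2$, collinearity can at best reduce the number of covariates from $K$ to $K_e$. No change of acceptance criterion can do more for the average variance. A design that needs a larger reduction must use a smaller acceptance probability or a mechanism other than rejection sampling.

These results concern average balance. Prior knowledge of the outcome changes the effective number, as Corollary 4.2 shows. A finite $\lambda$ may also be preferred in order to protect the trailing principal components. We have shown that equicorrelation is least favorable for the optimal rule, and hence for ridge rerandomization as $\lambda\to\infty$. We do not know whether this holds at each finite $\lambda$.

## 7 Appendix

### 7.1 Preliminaries on Gamma Sums

A *gamma sum* is a finite sum $b+\sum_jt_j\Gamma_{\alpha_j}$, with shift $b\in\mathbb R$, scales $t_j>0$ and shapes $\alpha_j>0$. We write $\hat X(s)=\mathbb Ee^{-sX}$. We use two published facts.

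**(F1)** Self-decomposable laws are unimodal (Yamazato, 1978). They include the law of a gamma sum plus an independent Normal variable.

**(F2)** A function $A$ has the form $A(s)=\int(1+rs)^{-1}P(dr)$, with $P$ a probability measure on $[0,\infty)$, if and only if

$$
A(s)=\exp\Big\{-\int_0^\infty\frac{s}{1+rs}\,\eta(r)\,dr\Big\},
$$

where $0\le\eta\le1$ and the integral is finite. In that case $\eta(r)=-\pi^{-1}\arg A(-1/r+i0)$ almost everywhere (Steutel, 1970; Schilling, Song and Vondraček, 2012, Chapters 6 and 9).

Let $T_tg(x)=\mathbb E\,g(x-t\mathcal E)$. For bounded continuous $g$, we have $t(T_tg)'=g-T_tg$. Suppose that

$$
\hat X(s)=\exp\Big\{-bs-\int\log(1+ts)\,U(dt)\Big\} \tag{6}
$$

for a finite measure $U$ on $(0,\theta]$. A gamma sum has $U=\sum_j\alpha_j\delta_{t_j}$. The mean of $X$ is $m=b+\int t\,U(dt)$, and its variance is $\int t^2U(dt)$. If its density $g$ has a bounded continuous derivative, then

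$$
(m-x)g(x)=\int t^2\,T_tg'(x)\,U(dt), \tag{7}
$$

$$
g(x)-(m-x)g'(x)=\int t\,\{T_tg'(x)-g'(x)\}\,U(dt). \tag{8}
$$

Indeed, both sides of (7) have Laplace transform $\hat X(s)\int t^2s(1+ts)^{-1}U(dt)$, and differentiating (7) gives (8). Adding an independent $\mathcal N(0,u)$ variable to $X$ adds the term $ug'(x)$ to the right side of (7).

**Lemma 7.1.** *Let $g$ be the density of an unshifted gamma sum with total shape $\alpha>2$, mean $m$ and largest scale $\theta$. Then $g'>0$ on $(0,m-\theta)$.*

*Proof.* The density is $x^{\alpha-1}$ times a positive analytic function, so $g'>0$ just to the right of zero. Let $z$ be the first positive zero of $g'$. Then $T_tg'(z)\ge0$ for all $t$, and (7) and (8) give

$$
(m-z)g(z)\le\theta\int t\,T_tg'(z)\,U(dt)=\theta g(z).
$$

Hence $z\ge m-\theta$. ∎

**Lemma 7.2.** *Let $X$ be a gamma sum, and let $I(x)=\sup_{s\ge0}\{-sx-\log\hat X(s)\}$. If $x\le\mathbb EX$ and $I(x)\le c$, then $\mathbb P(X\le x)\ge\Phi(-\sqrt{2c})$. In particular, $q_X(1/2)\le\mathbb EX$.*

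*Proof.* Center $X$. For $u\ge0$, let $X_u=X+\sqrt u\,Z$, with density $f_u$, and put

$$
\Lambda_u(s)=\log\hat X(s)+us^2/2.
$$

The function $s\Lambda_u'(s)-\Lambda_u(s)$ increases strictly from $0$ to $\infty$ on $s\ge0$. Let $s_u$ be the point where it equals $c$, and put $x_u=-\Lambda_u'(s_u)$. Then $I(x_0)=c$, so $x_0\le x$.

Differentiating $-s_ux_u-\Lambda_u(s_u)=c$ gives $dx_u/du=-s_u/2$. This also holds when $c=0$, since then $s_u=x_u=0$. By the heat equation, for $u>0$,

$$
\frac d{du}\mathbb P(X_u\le x_u)=\tfrac12\{f_u'(x_u)-s_uf_u(x_u)\}.
$$

This has the sign of $g'(x_u)$, where $g(y)\propto e^{-s_uy}f_u(y)$. The density $g$ is again that of a gamma sum plus a Normal variable, and its mean is $x_u$.

Suppose that $g'(x_u)>0$. By (F1), $g'\ge0$ on $(-\infty,x_u]$. The right side of (7), including the Normal term, is then positive at $x_u$, while the left side is zero. This contradiction shows that $\mathbb P(X_u\le x_u)$ is nonincreasing.

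Finally, $us_u^2/2\le c$, so $s_u\to0$ as $u\to\infty$. Consequently $us_u^2\to2c$ and $x_u/\sqrt u\to-\sqrt{2c}$. The probability therefore tends to $\Phi(-\sqrt{2c})$. The last assertion is the case $x=\mathbb EX$, $c=0$. ∎

### 7.2 Proof of Lemma 4.1

Let $\alpha$ be the common shape, and write $X=\sum_kt_k\Gamma_\alpha^{(k)}$ with $t_k=w_k/\alpha$. Size-biasing a gamma variable raises its shape by one, so

$$
\frac{\partial}{\partial t_k}\Pi_X(x)=-\alpha F(t_k),\qquad F(t)=\mathbb P(X+t\mathcal E\le x).
$$

Choose three scales $t_a\ge t_b\ge t_c$ such that $t_a$ is a largest scale and $t_b>0$. Replace them by the roots $r_1,r_2,r_3$ of

$$
(z-t_a)(z-t_b)(z-t_c)=\varepsilon.
$$

This preserves their sum and their sum of squares. The roots are distinct and positive in each of two cases:

1. $t_b>t_c$, and $\varepsilon$ is small and positive.
2. $t_a>t_b\ge t_c>0$, and $\varepsilon$ is small and negative.

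In either case $dr_i/d\varepsilon=1/\prod_{j\ne i}(r_i-r_j)$. Evaluating $X$ and $F$ at the perturbed scales, we obtain a second divided difference:

$$
\frac d{d\varepsilon}\Pi_X(x)=-\alpha F[r_1,r_2,r_3]=-\alpha h'(x),
$$

where $h$ is the density of $X+\sum_ir_i\mathcal E_i$. To verify the last equality, take Laplace transforms in $x$. The second divided difference of $t\mapsto(1+ts)^{-1}$ is $s^2/\prod_i(1+r_is)$.

The mean of $h$ is $1+r_1+r_2+r_3$. The sum $r_1+r_2+r_3$ exceeds each $r_i$. It also exceeds $t_a$, and hence every unperturbed scale. Lemma 7.1 therefore gives $h'(x)>0$ for $0<x\le1$. Thus the first move strictly decreases $\Pi_X(x)$, and the second strictly increases it.

Both extrema exist by compactness. A minimizer admits no move of the first kind, so $w_2=\dots=w_K$ and $w=w^{\rm eq}$.

A maximizer admits no move of the second kind, so at most one of its positive entries is smaller than $w_1$. If such a vector has $m$ positive entries, then $m-1<(\sum w_k)^2/\sum w_k^2\le m$. Hence $m=\lceil\nu\rceil$ and $w=w^{\rm cl}$. ∎

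### 7.3 Proof of Theorem 4.1 and Corollary 4.1

Put $\nu=K_e$. By Lemma 7.2, for $p\le1/2$ the maximum in (2) is attained in $(0,1]$ for every sum considered in Lemma 4.1. It follows that $w\mapsto\mathcal V_p(\sum w_kG_k)$ has the unique minimizer $w^{\rm cl}$ and the unique maximizer $w^{\rm eq}$. Taking $G_k=Z_k^2$ proves the last two inequalities in (3), with their equality cases.

For the first inequality, write each $Z_k^2$ as an average of $n$ independent gamma variables with mean one and shape $1/(2n)$. Any $w\in\mathcal W_{K,\nu}$ then becomes a vector in $\mathcal W_{nK,n\nu}$. The minimizer on this set has $m=\lceil n\nu\rceil$ positive entries, and its smallest positive entry $b$ is at most $1/m$. The other entries contribute $1-b$ times a gamma variable with mean one and shape $(m-1)/(2n)$.

As $n\to\infty$, the minimizing sum converges in law to $\chi^2_\nu/\nu$. Its second moment is fixed, so $\mathcal V_p$ converges as well. Hence $\mathcal V_p(Q_w)\ge v(\nu,p)$.

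If the positive weights are equal, this is an equality. Otherwise, splitting with $n=2$ produces at least two positive entries below the largest. The split vector is then not a minimizer, and the inequality is strict. This proves the theorem.

For the corollary, append zeros to $w$ and apply the upper bound in (3). As the dimension tends to infinity, $Q_{w^{\rm eq}}$ converges in mean square to $\bar\rho Z_1^2+1-\bar\rho$. This gives the first inequality, which is an equality when $K_e=1$.

Next, fix $c>0$, append $n$ entries equal to $c/n$, and divide all weights by $1+c$. Applying the lower bound in (3) and letting $n\to\infty$ gives

$$
1-\mathcal V_p(Q_w)\le(1+c)\big\{1-v\big((1+c)^2K_e,p\big)\big\}.
$$

Letting $c\to\infty$ and using (5) gives the second inequality. Taking $R=I_K$ with $K\to\infty$ shows that its constant is sharp. ∎

### 7.4 Proof of Theorem 4.2

We first establish a convexity property.

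**Lemma 7.3.** *Let $X$ be a gamma sum whose largest scale is $\theta$ and carries shape at least $1/2$. Let $0<t<\theta$ and $V=Y(\theta\Gamma_2+t\mathcal E)$, where $Y$ has density $4y^3$ on $(0,1)$ and all variables are independent. Then the density $h$ of $X+V$ is twice continuously differentiable, and $h''(x)\ge0$ for $x\le q_X(\Phi(-1))$.*

*Proof.* Rescale so that $\theta=1$. Let $\mu$ and $\sigma^2\ge1/2$ be the mean and variance of $X$. On vertical lines in $\operatorname{Re}s\ge0$,

$$
|\hat V(s)|\le\frac4{t|s|^3},\qquad|\hat X(s)|=O(|s|^{-1/2}). \tag{9}
$$

Fourier inversion shows that $h$ has two bounded continuous derivatives.

*Step 1: the structure of $V$.* Define

$$
\psi_s(a)=\frac{as-\log(1+as)}{a^2}=\int_0^s\frac{r\,dr}{1+ar}=\frac{s^2}{a^2}\int_0^a\frac{r\,dr}{1+rs},
$$

$$
\Psi(s)=\int_0^s\frac{r^3\,dr}{(1+tr)(1+r)^2}=\frac{s^4}4\hat V(s).
$$

The two integral formulas for $\psi_s$ give

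$$
(1-t)^2\Psi(s)=\psi_s(t)-\psi_s(1)+(1-t)\psi_s'(1)=s^2\int\frac{\omega(dr)}{1+rs}, \tag{10}
$$

where

$$
\omega(dr)=\{t^{-2}\mathbf 1_{(0,t)}(r)-(3-2t)\mathbf 1_{(0,1)}(r)\}\,r\,dr+(1-t)\delta_1(dr).
$$

The signed measure $\omega$ integrates affine functions to zero. Also, $(1+s)(1+ts)-s^2(1-r)(t-r)$ equals $1+rs$ times an affine function of $r$. Therefore

$$
A(s):=(1+s)(1+ts)\hat V(s)=\frac4{(1-t)^2}\int\frac{(1-r)(t-r)}{1+rs}\,\omega(dr).
$$

The density of $\omega$ is positive on $(0,t)$, since $t^{-2}-3+2t=(1-t)^2(1+2t)/t^2$. It is negative on $(t,1)$. Because $A(0)=1$, the function $A$ has the form in (F2), with a positive mixing density on $(0,1)\setminus\{t\}$. The associated $\eta$ vanishes for $r>1$.

On each of the intervals $(-\infty,-1/t)$ and $(-1/t,-1)$, the upper boundary values of $A$ satisfy $\operatorname{Im}A<0$. There $A/\Psi$ is real and nonzero, so

$$
\frac d{ds}\arg A(s)=\operatorname{Im}\frac{\Psi'(s)}{\Psi(s)}=\operatorname{Im}\frac4{s(1+s)A(s)}>0.
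$$

Hence $\eta$ decreases on $(0,t)$ and on $(t,1)$. Since $0\le\eta\le1$, the function $\eta+\mathbf 1_{(0,t)}$ is nonincreasing on $(0,1)$. It is thus the tail function of a finite measure on $(0,1]$.

By Fubini's theorem, $V$ has the law of $\mathcal E+B$, where $B$ has the form (6) with this measure and zero shift. From $\mathbb EY=4/5$ and $\mathbb EY^2=2/3$, we compute

$$
b:=\mathbb EB=\tfrac35+\tfrac45t,\qquad\operatorname{Var}B=b-\tfrac4{25}-\tfrac{52}{75}t(1-t)\le b-\tfrac1{10}. \tag{11}
$$

*Step 2: the first inflection point.* Let $z$ be the largest number such that $h''\ge0$ on $(-\infty,z]$. By Step 1, $X+V$ contains $\Gamma_{3/2}+t\mathcal E$ as an independent summand, and the remaining summand is bounded below. The density of $\Gamma_{3/2}+t\mathcal E$ is $x^{3/2}$ times a positive analytic function, so it is convex near zero. Thus $z$ exceeds the left endpoint of the support of $h$. It follows that $h'(z)>0$ and $h''(z)=0$.

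The variable $X+B$ has density $g=h+h'$, mean $\mu+b$, and variance $\varsigma^2=\sigma^2+\operatorname{Var}B$. It has the form (6) with a measure $U$ on $(0,1]$. For $0<r\le1$, the identity $T_rh'=h'-rT_rh''$ gives

$$
c_r:=T_rg'(z)-g'(z)=(1-r)T_rh''(z)\ge0.
$$

Put $d=\mu+b-z$ and $C=\int rc_r\,U(dr)\ge0$. Equations (7) and (8) imply

$$
d\,g(z)\le\varsigma^2g'(z)+C,\qquad g(z)=d\,g'(z)+C.
$$

Thus $(d^2-\varsigma^2)g'(z)+(d-1)C\le0$. Since $g'(z)=h'(z)>0$, we obtain $d\le\max(\varsigma,1)$.

By (11), this maximum is at most $\sqrt{\sigma^2+b-0.1}$. The function $\sqrt{\sigma^2+b-0.1}-b$ decreases for $b\ge0.6$, so

$$
z\ge\mu-\ell,\qquad\ell:=\sqrt{\sigma^2+0.5}-0.6\ge0.4.
$$

*Step 3: comparison with the quantile.* We have $\sigma^2=\ell^2+1.2\ell-0.14$. For $\ell\ge0.4$, this implies $\sigma^2>\ell$ and $\sigma\ge\ell+0.3$. Consequently

$$
\sigma(\sigma^2-\ell)\ge\ell^3+0.5\ell^2-0.08\ell-0.042>\ell^3. \tag{12}
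$$

The scales of $X$ are at most one and $\psi_s$ is decreasing, so $\log\hat X(s)\ge-\mu s+\sigma^2\psi_s(1)$ for $s\ge0$. With $y=\ell/\sigma^2<1$, optimization over $s$ gives

$$
I(\mu-\ell)\le\sigma^2\{-y-\log(1-y)\}\le\frac{\sigma^2y^2}{2(1-y)^{2/3}}<\frac12.
$$

The second inequality compares power series: by induction, $2/(n+2)\le\prod_{j=0}^{n-1}(j+2/3)/(j+1)$. The third inequality is (12). Lemma 7.2 now gives $q_X(\Phi(-1))\le\mu-\ell\le z$. ∎

To prove the theorem, we deform $Q_w$ into a shifted gamma variable while preserving three cumulants. A gamma sum with mean $\mu$ satisfies

$$
\log\hat X(s)=-\mu s+\sum_jm_j\psi_s(t_j),\qquad m_j=\alpha_jt_j^2.
$$

Its variance is $\sum m_j$, and its third cumulant is $2\sum m_jt_j$.

Combine equal scales. Let $\theta_0>t$ be the two largest, with masses $m$ and $m'$. For $0\le u\le m'$, define $X_u$ by keeping $\mu$ fixed, reducing the mass at $t$ to $m'-u$, and replacing the top component by mass $m+u$ at

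$$
\theta_u=\frac{m\theta_0+ut}{m+u}.
$$

The first three cumulants are unchanged. The scale $\theta_u$ remains the largest. Its shape $(m+u)/\theta_u^2$ increases, and so it stays at least $1/2$ when we start from $Q_w$.

Let $V_u$ and $h_u$ be as in Lemma 7.3 for $X_u$, $\theta_u$ and $t$. The first equality in (10), rescaled, gives

$$
\partial_u\log\hat X_u(s)=\psi_s(\theta_u)-\psi_s(t)+(t-\theta_u)\psi_s'(\theta_u)=-\tfrac14(\theta_u-t)^2s^4\hat V_u(s).
$$

The Laplace transform of $\Pi_{X_u}$ is $\hat X_u(s)/s^2$. The bounds (9) justify differentiating its inversion integral, which yields $\partial_u\Pi_{X_u}=-\tfrac14(\theta_u-t)^2h_u''$. The maximizer in (2) is unique, so the envelope theorem and Lemma 7.3 give

$$
\frac d{du}\mathcal V_p(X_u)=\frac{(\theta_u-t)^2}{4p}\,h_u''\big(q_{X_u}(p)\big)\ge0\qquad\text{for }p\le\Phi(-1).
$$

At $u=m'$, one scale has disappeared. After finitely many repetitions we reach the shifted gamma variable with the same first three cumulants as $Q_w$, namely

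$$
H=1+\frac{\chi^2_{K_s}-K_s}{\sqrt{K_eK_s}}.
$$

Therefore $v^*(R,p)\le\mathcal V_p(H)=1-\sqrt{K_s/K_e}\{1-v(K_s,p)\}$. The other inequality in (4) is part of Theorem 4.1. ∎

### 7.5 Proof of Proposition 4.1

Let $R$ consist of $n$ diagonal blocks of size two, each with correlation $1/2$. Then $Q_w$ is an average of $n$ independent copies of $X=\frac34Z_1^2+\frac14Z_2^2$.

Take $j=3$ for the comparison with $\chi^2_{K_e}/K_e$, and $j=4$ for the comparison with $H$. In each case, the comparison variable is an average of $n$ copies of a possibly shifted gamma variable $X'$ that matches the first $j-1$ cumulants of $X$.

Put $s_i=(3/4)^i+(1/4)^i$. The $j$th cumulant of $X$ exceeds that of $X'$ by

$$
2^{j-1}(j-1)!\,(s_j-s_{j-1}^2/s_{j-2}),
$$

which is positive by the Cauchy–Schwarz inequality.

Let $S_n$ and $S_n'$ be the standardized averages. For i.i.d. variables with a density and a finite $j$th moment, the Edgeworth expansion of the distribution function through the $j$th cumulant has remainder $o(n^{1-j/2})(1+|y|)^{-j}$, uniformly in $y$ (Petrov, 1975, Chapter VI). Subtracting the two expansions and integrating gives

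$$
\Pi_{S_n}(y)-\Pi_{S_n'}(y)=c_jn^{1-j/2}P_j(y)\phi(y)+o(n^{1-j/2})
$$

uniformly in $y$. Here $c_j>0$, $P_3(y)=y$ and $P_4(y)=y^2-1$.

By (2), $p\{\mathcal V_p(S_n')-\mathcal V_p(S_n)\}$ lies between the values of this difference at the two $p$-quantiles. Both quantiles tend to $z_p$. Hence, for large $n$, we have $\mathcal V_p(S_n)<\mathcal V_p(S_n')$ when $j=3$ and $z_p>0$. The reverse inequality holds when $j=4$ and $|z_p|<1$. ∎

### 7.6 Proof of Theorem 4.3

**Lemma 7.4.** *Let $w_1\ge\dots\ge w_n>0$ and $S_m=\sum_{k\le m}w_kZ_k^2$. For $m\le n$, the function $x\mapsto\mathbb E[S_m\mid S_n=x]$ is nondecreasing on $(0,\infty)$.*

*Proof.* Put $t_k=2w_k$, and let $f$ be the density of $S_n$, set to zero on $(-\infty,0]$. Multiply $\hat S_n(s)=\prod_k(1+t_ks)^{-1/2}$ by the factors $1+t_ks$ with odd $k\ge3$. The result has the exponential form in (F2), with $\eta\in\{1/2,1\}$ on $(0,t_1)$ and $\eta=0$ elsewhere. It tends to zero as $s\to\infty$.

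Thus $f$ is the convolution of finitely many exponential densities with a density $f_0$ that is a mixture of exponentials. In particular, $f_0$ is log-convex on $(0,\infty)$.

For $\delta,c>0$, the function $f_0(x+\delta)-cf_0(x)$ is nonnegative for $x\le0$. For $x>0$, it has the sign of the nondecreasing function $f_0(x+\delta)/f_0(x)-c$. It therefore has at most two sign changes. Convolution with an exponential density cannot increase the number of sign changes, so the same is true of

$$
g_c(x)=f(x+\delta)-cf(x).
$$

Fix $x_1>0$, and take $c=f(x_1+\delta)/f(x_1)$. Then $g_c>0$ on $(-\delta,0)$ and $g_c(x_1)=0$. To the left of $x_1$, a negative value of $g_c$ cannot be followed by a positive one. If it were, a slight increase in $c$ would produce the sign pattern $+,-,+,-$. Hence there is $y_0\ge0$ such that

$$
\Delta(y)=\frac{f(x_1+\delta-y)}{f(x_1+\delta)}-\frac{f(x_1-y)}{f(x_1)}
$$

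is nonpositive on $(0,y_0)$ and nonnegative on $(y_0,\infty)$.

By size-biasing,

$$
\mathbb E[w_kZ_k^2\mid S_n=x]=\frac12\int_0^\infty e^{-y/t_k}\,\frac{f(x-y)}{f(x)}\,dy.
$$

Its increment from $x_1$ to $x_1+\delta$ is $J(t_k)$, where $J(t)=\frac12\int_0^\infty e^{-y/t}\Delta(y)\,dy$. The sign pattern of $\Delta$ shows that $e^{y_0/t}J(t)$ is nondecreasing in $t$. So in the sequence $J(t_1),\dots,J(t_n)$, any negative terms come last. The total is $\delta>0$, and every partial sum is therefore nonnegative. ∎

To prove the theorem, let $r=\operatorname{rank}R$. For $k\le r$, put $c_k=\lambda_k+\lambda$ and $Y_k=\lambda_kZ_k^2/c_k$. In principal component coordinates,

$$
M_\lambda=\sum_kY_k,\qquad\|D\|^2=\sum_kc_kY_k,\qquad\partial_\lambda M_\lambda=-\sum_kY_k/c_k.
$$

Let $f_\lambda$ be the density of $M_\lambda$. For a fixed continuous function $L$ of $(Z_1,\dots,Z_r)$, differentiating the integral over the moving ellipsoid gives

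$$
\frac d{d\lambda}\mathbb E[L\mathbf 1_{\{M_\lambda\le a_\lambda\}}]=f_\lambda(a_\lambda)\,\mathbb E[L\,(a_\lambda'-\partial_\lambda M_\lambda)\mid M_\lambda=a_\lambda].
$$

Taking $L=1$ shows that $a_\lambda'=\mathbb E[\partial_\lambda M_\lambda\mid M_\lambda=a_\lambda]$. Taking $L=\|D\|^2$ then gives

$$
\frac{d\bar v_\lambda}{d\lambda}=\frac{f_\lambda(a_\lambda)}{Kp}\operatorname{Cov}\Big(\sum_kc_kY_k,\ \sum_kY_k/c_k\ \Big|\ M_\lambda=a_\lambda\Big).
$$

With $S_m=\sum_{k\le m}Y_k$, summation by parts expresses this covariance as

$$
-\sum_{m,n<r}(c_m-c_{m+1})\Big(\frac1{c_{n+1}}-\frac1{c_n}\Big)\operatorname{Cov}(S_m,S_n\mid M_\lambda=a_\lambda).
$$

For $m\le n$, the variables $S_m$ and $M_\lambda$ are conditionally independent given $S_n$. By Lemma 7.4, each covariance in the sum is thus a covariance between a partial sum and a nondecreasing function of it. Each is therefore nonnegative. The summand with $m=n$ and $\lambda_m>\lambda_{m+1}$ is strictly positive, so $d\bar v_\lambda/d\lambda<0$.

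The two limits follow because $M_\lambda\to\sum_{k\le r}Z_k^2$ as $\lambda\to0$, and $\lambda M_\lambda\to\|D\|^2$ as $\lambda\to\infty$. ∎

### 7.7 Proof of Proposition 4.2

Let $a_i\in\mathbb R^K$ be the centered covariate vector of unit $i$, scaled so that $\sum_ia_ia_i^\top=R/K$. Then $\sum_ia_i=0$ and $\sum_i\|a_i\|^2=1$. By the Cauchy–Schwarz inequality,

$$
N^{-1}\le\gamma:=\sum_i\|a_i\|^4\le\min(1,\kappa/N).
$$

If $\epsilon_i=\pm1$ denotes the assignment of unit $i$, then $\|D\|^2/K=(1-1/N)\|\sum_i\epsilon_ia_i\|^2$. Take $x=q_{Q_w}(p)$, which is at most one by Lemma 7.2. The function $G(y)=(x-\|y\|^2)_+$ is then 2-Lipschitz.

We use a coupling in the manner of Hájek (1960). Draw independent fair signs $\xi_i$, and obtain $\epsilon$ by reversing $|\sum_i\xi_i|/2$ uniformly chosen majority signs. The vector $\xi-\epsilon$ is exchangeable, and its nonzero entries share a sign. Since $\sum_ia_i=0$,

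$$
\mathbb E\Big\|\sum_i(\xi_i-\epsilon_i)a_i\Big\|^2\le\mathbb E(\xi_1-\epsilon_1)^2\le2N^{-1/2}.
$$

Replacing $\epsilon$ by $\xi$ and dropping the factor $1-1/N$ therefore changes the expectation of $G$ by $O(N^{-1/4})$.

Next, for $0<\eta\le1$, mollify $(x-\cdot)_+$ at scale $\eta$. The resulting function $\varphi$ differs from it by at most $\eta$, vanishes on $[2,\infty)$, and satisfies $|\varphi^{(j)}|\le C\eta^{1-j}$ for $1\le j\le4$. The fourth derivative of $\varphi(\|y\|^2)$ in a unit direction $e$ is

$$
16\varphi^{(4)}\langle y,e\rangle^4+48\varphi'''\langle y,e\rangle^2+12\varphi''=O(\eta^{-3}),
$$

with an absolute constant.

Replace the $\xi_i$ one at a time by standard Normal variables. Their first three moments agree, so Taylor's theorem bounds the total change, including the mollification error, by $O(\eta+\gamma\eta^{-3})$. The variable $\|\sum_iZ_ia_i\|^2$ has the law of $Q_w$. Choosing $\eta=\gamma^{1/4}$ gives

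$$
\Pi_{\|D\|^2/K}(x)\le\Pi_{Q_w}(x)+C\gamma^{1/4}.
$$

By (1) and (2), $p\,\bar v(\mathcal A)\ge p\,\mathcal V_p(Q_w)-C\gamma^{1/4}$. Theorem 4.1 completes the proof. ∎
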